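# Optimal Methods for Generalized Nash Equilibrium Problems That Are Strongly Monotone up to an Unknown Nonlinear Aggregate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jointly convex generalized Nash equilibrium problems with a compact strategy set and continuously differentiable costs. Qu and Zhao proved that two descent methods for the Nikaido-Isoda D-gap function converge under a monotonicity-type condition. We give two methods whose cluster points are normalized Nash equilibria without any such condition. Suppose in addition that the pseudo-gradient is Lipschitz, and strongly monotone up to an error controlled by a Lipschitz map $\sigma$ into $\mathbb R^k$. Then the second method reduces the D-gap function to $\varepsilon^2$ in $O(\varepsilon^{-k})$ evaluations, uniformly in the number of players and variables. It needs no knowledge of $\sigma$, $k$ or the constants of the game. For sufficiently large condition numbers, no deterministic or randomized method has a better dimension-free order, even if it can evaluate $\sigma$.

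## 1. Introduction

In a jointly convex generalized Nash equilibrium problem (GNEP), player $v\in\{1,\dots,N\}$ chooses a block $x^v$ of a vector $x=(x^v,x^{-v})\in\mathbb R^n$. Given the other blocks, this player minimizes $\theta_v(x^v,x^{-v})$ subject to the shared constraint $x\in X$. The following assumption is in force throughout.

**Assumption 1.** (a) The set $X$ is nonempty, compact and convex, with diameter at most $D$. (b) Each $\theta_v$ is continuously differentiable on $\mathbb R^n$ and convex in $x^v$.

The pseudo-gradient and the Nikaido-Isoda function are
$$F(x)=(\nabla_{x^v}\theta_v(x))_{v=1}^N,\qquad \Psi(x,y)=\sum_{v=1}^N[\theta_v(x)-\theta_v(y^v,x^{-v})].$$

**Definition 1.** A point $x\in X$ is a *normalized Nash equilibrium* if $\Psi(x,y)\le0$ for all $y\in X$.

For $\gamma>0$ let
$$V_\gamma(x)=\max_{y\in X}\Big\{\Psi(x,y)-\frac\gamma2\|x-y\|^2\Big\},$$
with maximizer $y_\gamma(x)$. For $\beta>\alpha>0$, the D-gap function is $V_{\alpha\beta}=V_\alpha-V_\beta$.

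**Theorem 2** (von Heusinger and Kanzow [2]). *The function $V_{\alpha\beta}$ is nonnegative and continuously differentiable on $\mathbb R^n$. Its zeros are exactly the normalized Nash equilibria.*

Building on [3], Qu and Zhao [1, Theorems 10 and 12] combined descent on $V_{\alpha\beta}$ with updates of $\alpha$ and $\beta$. They proved that all cluster points are normalized Nash equilibria, provided that
$$\sum_v\big\langle\nabla_{x^{-v}}\theta_v(y_\beta(x)^v,x^{-v})-\nabla_{x^{-v}}\theta_v(y_\alpha(x)^v,x^{-v}),\ y_\beta(x)^{-v}-y_\alpha(x)^{-v}\big\rangle\ge0\tag{1}$$
for all $x$ and all $\beta>\alpha>0$. They gave no rate.

Later work includes D-gap descent under other monotonicity conditions [4] and best-response methods for monotone games [5]. Beyond monotonicity, there are guarantees under Minty-type conditions [6] and under conditions on a gap function [7]. For arbitrary continuous problems, simplicial methods give subsequential convergence [8]. However, a Lipschitz fixed point problem in fixed dimension $n\ge2$ needs $\Theta(\varepsilon^{-(n-1)})$ evaluations [9–11]. Low-dimensional departures from monotonicity have been exploited for bimatrix games of fixed rank [12, 13], where the relevant directions are linear and can be read from the payoff matrices.

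In this paper we remove (1) and obtain a rate governed by the dimension $k$ of the departure from strong monotonicity, which may be nonlinear and unknown.

* Under Assumption 1 alone, the cluster points of our methods are normalized Nash equilibria. The parameters $\alpha,\beta$ stay fixed.
* Under Assumption 2 below, which every game with Lipschitz $F$ satisfies for some $k\le n$, our second method reaches $V_{\alpha\beta}\le\varepsilon^2$ in $O(\varepsilon^{-k})$ evaluations. The constant does not depend on $n$ or $N$ (Theorem 13).
* This order is optimal for every $k\ge1$ when the condition number is large enough, also among randomized methods (Theorem 15). Thus the exponent is exactly one more than the classical exponent for $k$ variables.

Subsequential convergence alone is also available from simplicial methods, so the main contribution is the pair of matching bounds. These bounds count evaluations, and the constant in our upper bound is very large.

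The basic method is a localized form of simplicial decomposition [14]. Its analysis uses Maurey's sampling argument [15], the absence of deep bounded trees in Hilbert space [16], and covering arguments like those for quasi-stable dynamical systems [17]. The lower bound uses a long path, as in [9], and random rotations, as in [18].

Section 2 gives the assumption and examples. Section 3 contains the preliminary estimates. The methods are analyzed in Section 4, and their optimality is proved in Section 5.

## 2. Main Assumption

The next assumption is needed only for the rates.

**Assumption 2.** There are an integer $k\ge1$, constants $0<\mu\le L$ and a map $\sigma:X\to\mathbb R^k$ such that, for all $x,y\in X$,
$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\|\sigma(x)-\sigma(y)\|^2\le L\|x-y\|^2,$$
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2-\|\sigma(x)-\sigma(y)\|^2.\tag{2}$$

We call $\sigma$ the *aggregate*. It need not be differentiable, and its level sets need not be convex.

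**Example 3.** If $F$ is $L_0$-Lipschitz on $X$, then Assumption 2 holds with $k=n$, $\mu=L_0$, $L=2L_0$ and $\sigma(x)=\sqrt{2L_0}\,x$. For a merely monotone game a small $k$ need not exist, and specialized methods such as [5] are then preferable.

**Example 4.** Let
$$\theta_v(x)=f_v(x^v)+\sum_{j=1}^kg_{vj}(a_j(x)),\qquad a_j(x)=\sum_{v'}a_{v'j}(x^{v'}).$$
Here $a_j$ may be the total emission of pollutant $j$. Assume that all these functions are convex and $C^2$, that $f_v$ is $2\mu$-strongly convex, and that $g_{vj}$ is nondecreasing. Then $F(x)=\Phi(x,a(x))$, where
$$\Phi_v(x,w)=\nabla f_v(x^v)+\sum_jg_{vj}'(w_j)\nabla a_{vj}(x^v).$$
The map $\Phi$ is $2\mu$-strongly monotone in $x$. If $L_0$ is its Lipschitz constant in $w$ on $X\times a(X)$, then
$$\langle F(x)-F(y),x-y\rangle\ge2\mu\|x-y\|^2-L_0\|a(x)-a(y)\|\,\|x-y\|.$$
So Assumption 2 holds with $\sigma=L_0a/(2\sqrt\mu)$ and a suitable $L$.

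**Example 5.** Let $N\ge2$, $X=[-1,1]^N$, $c=2/(N-1)$ and $\theta_v(x)=\frac12(x^v)^2-cx^v\sum_{v'\ne v}x^{v'}$. Assumption 2 holds with $k=\mu=1$, $L=4$ and $\sigma(x)=\sqrt c\sum_vx^v$.

For small $t\ne0$ we have $y_\gamma(t\mathbf 1)=\frac{2+\gamma}{1+\gamma}t\mathbf 1$, so the left side of (1) is negative. Also $F(t\mathbf 1)=-t\mathbf 1$, so no $x^*$ satisfies the Minty condition $\langle F(x),x-x^*\rangle\ge0$ on $X$.

## 3. Properties of $V_{\alpha\beta}(x)$ and of the Residual

Let $P_X$ be the projection onto $X$. For $\tau>0$ and $x\in X$, put
$$T(x)=P_X(x-\tau F(x)),\qquad R(x)=x-T(x).$$

**Lemma 6.** *For $x\in\mathbb R^n$,*
$$V_{\alpha\beta}(x)\ge\frac{\beta-\alpha}2\|x-y_\beta(x)\|^2.\tag{3}$$
*For $x\in X$ and $p=T(x)$,*
$$V_{\alpha\beta}(p)\le\frac1{2\alpha}\Big(\frac{\|R(x)\|}\tau+\|F(p)-F(x)\|\Big)^2.\tag{4}$$
*In particular, every zero of $R$ is a normalized Nash equilibrium.*

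*Proof.* The standard estimate (3) follows by inserting $y_\beta(x)$ in the maximum defining $V_\alpha(x)$.

Let $w$ be the quantity in parentheses in (4). For $y\in X$, the projection inequality gives $\tau\langle F(x),p-y\rangle\le\langle R(x),p-y\rangle$. By convexity,
$$\Psi(p,y)\le\langle F(p),p-y\rangle\le w\|p-y\|.$$
Hence $V_\alpha(p)\le w^2/(2\alpha)$. Finally, $V_\beta(p)\ge0$ because $p\in X$. ∎

**Lemma 7.** *Let Assumption 2 hold and let $\tau\le\mu/L^2$. Put $\nu=\tau\mu/2\le1/2$ and $s=\sqrt\tau\,\sigma$. Then $s,T,R$ are Lipschitz with constants $1,2,3$, and*
$$\langle R(x)-R(y),x-y\rangle\ge\nu\|x-y\|^2-\|s(x)-s(y)\|^2\qquad(x,y\in X).\tag{5}$$

*Proof.* The Lipschitz bounds follow from $\tau L\le1$. Since $P_X$ is nonexpansive, (2) gives
$$\|T(x)-T(y)\|^2\le(1-2\nu)\|x-y\|^2+2\|s(x)-s(y)\|^2.$$
The left side of (5) is at least $\frac12(\|x-y\|^2-\|T(x)-T(y)\|^2)$, which proves the claim. ∎

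Fix $0<\eta\le1/5$ and put $K=1+4/\eta$.

**Definition 8.** Let $Y\subset X$ be finite and nonempty, and let $d_Y(x)=\operatorname{dist}(T(x),Y)$. A point $x\in X$ is *acceptable for $Y$* if
$$\langle R(x),x-y\rangle\le\eta\big(d_Y(x)^2+\|x-y\|^2\big)\qquad\text{for all }y\in Y.\tag{6}$$

The next lemma shows that acceptable points can be found near averages of neighboring points of $Y$. It does not use Assumption 2.

**Lemma 9.** *Every acceptable point satisfies $\|R(x)\|\le2d_Y(x)$. If $Y$ contains no zero of $R$, there is $\bar x\in X$ with $d:=d_Y(\bar x)>0$ and the following properties.*

(a) *$\|R(\bar x)\|\le d$ and $\operatorname{dist}(\bar x,Y)\le d$.*

(b) *For each $m\ge1$, some tuple in $Y^m$ has diameter at most $2Kd$ and mean within $Kd/\sqrt m$ of $\bar x$.*

(c) *Every $x\in X$ with $\|x-\bar x\|\le\eta d/10$ and $\|T(x)-T(\bar x)\|\le\eta d/5$ is acceptable.*

*Proof.* Let $x$ be acceptable, $r=\|R(x)\|$ and $e=d_Y(x)$. Applying (6) to a point of $Y$ nearest to $T(x)$ gives
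$$r^2-re\le\tfrac15\big(e^2+(r+e)^2\big).$$
This is $(4r+e)(r-2e)\le0$, so $r\le2e$.

For $p\in X$ let $Y(p)=\{y\in Y:\|y-p\|\le K\operatorname{dist}(p,Y)\}$. Let $\Pi(p)$ consist of all $x\in\operatorname{conv}Y(p)$ such that
$$\langle x-p,x-y\rangle\le0\quad\text{for all }y\in Y\text{ with }\|y-p\|<K\operatorname{dist}(p,Y).\tag{7}$$
Each inequality in (7) defines a ball, so $\Pi(p)$ is convex. It contains the projection of $p$ onto $\operatorname{conv}Y(p)$. If $p'$ is close to $p$, then $Y(p')\subset Y(p)$, and every $y$ occurring in (7) for $p$ also occurs for $p'$. Thus $\Pi$ has closed graph. Kakutani's theorem gives $\bar x\in\Pi(\bar p)$ with $\bar p=T(\bar x)$. If $d=0$, then $\bar x=\bar p\in Y$ is a zero of $R$. Hence $d>0$.

(a) For a point $y\in Y$ nearest to $\bar p$, (7) gives $\|\bar x-\bar p\|^2+\|\bar x-y\|^2\le d^2$.

(b) The point $\bar x$ is the mean of a distribution on $Y(\bar p)$, whose variance is at most $K^2d^2$. The mean of $m$ independent samples has expected squared distance at most $K^2d^2/m$ from $\bar x$.

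(c) If $y\in Y$ does not occur in (7), then $\|\bar x-y\|\ge(K-1)d=4d/\eta$. By (a) and (7), it follows that
$$\langle R(\bar x),\bar x-y\rangle\le\frac\eta4\|\bar x-y\|^2\qquad\text{for all }y\in Y.$$
Put $\vartheta=\eta/10$ and $t=\|x-y\|$. Since $\|R(x)-R(\bar x)\|\le3\vartheta d$,
$$\langle R(x),x-y\rangle\le3\vartheta dt+\vartheta d^2+\frac\eta4(t+\vartheta d)^2\le\eta\Big(t^2+\frac{d^2}2\Big).$$
As $d_Y(x)\ge(1-2\vartheta)d\ge d/\sqrt2$, this proves (6). ∎

## 4. Two Methods for Solving the GNEP

To *evaluate* $x\in X$ means to compute $T(x)$, which takes one value of $F$ and one projection. The first method stores the set $E$ of evaluated points and a subset $Y$ of *anchors*.

**Algorithm 10.** Choose $\tau>0$, $\eta\in(0,1/5]$ and $x_0\in X$. Evaluate $x_0$, and set $Y=\{x_0\}$ and $m=1$. At every moment let $\delta=\min_{q\in E}\|R(q)\|$, and stop if $\delta=0$.

*Iteration $t=1,2,\dots$*

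1. Go through the tuples in $Y^m$. For a tuple with mean $z$ and diameter $h$, evaluate $z$ if $\operatorname{dist}(z,E)>\max\{h,\delta\}/m$.
2. If no point of $E$ is acceptable for $Y$, increase $m$ by one and return to step 1. Otherwise let $x_t\in E$ be acceptable.
3. Put $p_t=T(x_t)$ and $d_t=\operatorname{dist}(p_t,Y)$. Evaluate $p_t$, and add $x_t$ and $p_t$ to $Y$.

**Theorem 11.** (a) *Algorithm 10 either stops with a normalized Nash equilibrium or generates an infinite sequence with $R(x_t)\to0$ and $V_{\alpha\beta}(p_t)\to0$. Every cluster point of $\{x_t\}$ is a normalized Nash equilibrium.*

(b) *Let Assumption 2 hold, and let*
$$\tau\le\mu/L^2,\qquad\eta\le10^{-5}(\tau\mu)^3.\tag{8}$$
*For $0<\epsilon\le D$, one of the first $C(D/\epsilon)^k$ evaluated points $q$ satisfies*
$$\|R(q)\|\le\epsilon,\qquad V_{\alpha\beta}(T(q))\le\frac{2\epsilon^2}{\alpha\tau^2}.$$
*The constant $C$ depends only on $k$, $\tau\mu$ and $\eta$.*

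*Proof.* (a) Suppose the algorithm does not stop. Since $Y\subset E$, no anchor is a zero of $R$. In a given iteration take $\bar x$ and $d$ from Lemma 9, and let $\delta_0$ be the value of $\delta$ at the start of the iteration. By Lemma 9(b), after step 1 we have
$$\operatorname{dist}(\bar x,E)\le\frac{Kd}{\sqrt m}+\frac{\max\{2Kd,\delta_0\}}m.\tag{9}$$
By continuity of $T$ and Lemma 9(c), step 2 succeeds once $m$ is large. So each iteration is finite. Moreover,
$$\|R(x_t)\|\le2d_t,\qquad\|p_t-p_i\|\ge d_t\quad(1\le i<t).\tag{10}$$
The second inequality and the compactness of $X$ force $d_t\to0$. Hence $R(x_t)\to0$. The remaining claims follow from Lemma 6 and the uniform continuity of $F$ on $X$.

(b) We use $\nu$ and $s$ from Lemma 7, and write $R_t=R(x_t)$. The letter $C$ denotes constants depending only on $k,\nu,\eta$. Note that $\eta\le10^{-4}\nu^3$.

*Step 1: $m$ stays bounded.* By Lemma 9(a) and the Lipschitz bound for $R$, some anchor has residual norm at most $4d$. Thus $\delta_0\le4d\le2Kd$, and the right side of (9) is at most $3Kd/\sqrt m$. Since $T$ is 2-Lipschitz, Lemma 9(c) shows that $m$ never exceeds
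$$M=\lceil(30K/\eta)^2\rceil.$$

*Step 2: few accepted points have the same scale and nearly the same aggregate.* Fix $r>0$ and a set $S\subset\mathbb R^k$ of diameter at most $r\sqrt{\nu/8}$. Let $I$ be the set of $t\ge1$ with $r\le d_t<2r$ and $s(x_t)\in S$. We claim that $|I|\le C$.

For $i<j$ in $I$, (10) gives $\|x_i-x_j\|\ge r/2$ and $\|R_i\|,\|R_j\|\le4r$. By (5),
$$\langle R_i-R_j,x_i-x_j\rangle\ge\frac\nu2\|x_i-x_j\|^2\ge\frac{\nu r^2}8.\tag{11}$$
In particular, $\|x_i-x_j\|\le16r/\nu$. Since $x_i$ is an anchor when $x_j$ is accepted,
$$\langle R_j,x_j-x_i\rangle\le\eta\Big(4+\frac{256}{\nu^2}\Big)r^2\le\frac{\nu r^2}{32}.\tag{12}$$
Now let $l\le i<j$ belong to $I$. Use (11) once and (12) twice to obtain
$$\langle R_i,x_l-x_j\rangle=\langle R_i-R_j,x_i-x_j\rangle-\langle R_j,x_j-x_i\rangle-\langle R_i,x_i-x_l\rangle\ge\frac{\nu r^2}{16}.\tag{13}$$

Take $2^a$ consecutive members of $I$, where $a\ge1$, and let $i$ be the last member of the first half. Averaging (13) over $l$ in the first half and $j$ in the second shows that the means of the points in the two halves are at least $\nu r/64$ apart. The variance of all $2^a$ points is the average of the variances of the halves, plus one quarter of the squared distance between their means. By induction it is at least $a(\nu r/128)^2$. It is also at most $(16r/\nu)^2$. Hence $a\le2^{22}\nu^{-4}$, which proves the claim.

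If $B$ is a ball of radius $\rho\ge r$, then $s(B\cap X)$ is covered by $C(\rho/r)^k$ sets $S$ as above. Therefore
$$\#\{t\ge1:x_t\in B,\ r\le d_t<2r\}\le C(\rho/r)^k.\tag{14}$$

*Step 3: the anchors in a ball $B$ of radius $\rho\ge r$ are covered by $C(\rho/r)^k$ sets of diameter at most $r$.* First consider the anchors with residual norm at most $\nu r/4$. If two of them satisfy $\|s(y)-s(y')\|^2\le\nu r^2/2$, then (5) gives
$$\|y-y'\|^2\le\frac r2\|y-y'\|+\frac{r^2}2,$$
so $\|y-y'\|\le r$. A covering of $s(B\cap X)$ thus takes care of these anchors.

We have $\|R(p_t)\|=\|T(x_t)-T(p_t)\|\le4d_t$. So each remaining anchor, apart from $x_0$, is $x_t$ or $p_t$ for some $t$ with $d_t>\nu r/16$. If $d_t\le4\rho$, then $x_t$ lies in the concentric ball of radius $9\rho$. Summing (14) over dyadic scales bounds the number of these $t$ by $C(\rho/r)^k$.

Among the indices with $d_t>4\rho$, at most one has $p_t\in B$ and at most one has $x_t\in B$. This follows from (10) and the Lipschitz bound for $T$, and it completes Step 3.

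*Step 4: counting evaluations.* Consider a finite initial part of the run in which all evaluated points have residual norm greater than $\epsilon$. There $\epsilon/2<d_t\le D$. Summing (14) over dyadic scales shows that step 3 of the algorithm makes at most $C(D/\epsilon)^k$ evaluations.

Classify the evaluations in step 1 by the current $m\le M$ and by the number $r\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $r\le\max\{h,\delta\}<2r$. Here $r\le D$. By the evaluation rule, points in the same class are more than $r/M$ apart.

By Step 3, the anchors lie in $C(D/r)^k$ balls of radius $r$. A tuple of the given class whose first entry lies in one of these balls is contained in the concentric ball of radius $3r$. Again by Step 3, the anchors in that larger ball can be partitioned into at most $C'=C(3M)^k$ sets of diameter at most $r/M$. If corresponding entries of two tuples lie in the same sets, their means are at most $r/M$ apart. Thus each ball accounts for at most $(C')^M$ evaluations in the class.

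Each class therefore has at most $C(D/r)^k$ members. Summing over $m$ and $r$ gives $C(D/\epsilon)^k$. The bound on $V_{\alpha\beta}(T(q))$ follows from (4) and $\tau L\le1$. ∎

Algorithm 10 does not use $\sigma$ or $k$, but (8) involves $\mu$ and $L$. The second method removes this dependence by the standard device of interleaving runs. It also makes the values of $V_{\alpha\beta}$ nonincreasing.

**Algorithm 12.** Choose $\beta>\alpha>0$ and $x^0\in X$. For $j\ge1$, let copy $j$ be Algorithm 10 started at $x^0$ with $\tau=2^{-j}$ and $\eta=2^{-4j}$.

*Iteration $i=1,2,\dots$* Write $i$ as $2^{j-1}$ times an odd number. Advance copy $j$ through its next evaluation, which yields a point $p=T(q)$. Set $x^i=p$ if $V_{\alpha\beta}(p)<V_{\alpha\beta}(x^{i-1})$, and $x^i=x^{i-1}$ otherwise. If $V_{\alpha\beta}(x^i)=0$, stop and regard the sequence as constant from then on.

**Theorem 13.** (a) *The values $V_{\alpha\beta}(x^i)$ are nonincreasing and tend to zero. Every cluster point of $\{x^i\}\subset X$ is a normalized Nash equilibrium.*

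(b) *Under Assumption 2, for every $\varepsilon\in(0,1]$,*
$$V_{\alpha\beta}(x^i)\le\varepsilon^2\qquad\text{for all }i\ge C\varepsilon^{-k},$$
*where $C$ depends only on $k,\mu,L,D,\alpha$. Each iteration uses one value of $F$, one projection and one value of $V_{\alpha\beta}$.*

*Proof.* A copy stops only at a zero of its residual, and then Algorithm 12 also stops. Otherwise copy $j$ makes at least $2^{-j}i-1$ evaluations in the first $i$ iterations.

For (a), apply Theorem 11(a) to copy 1 and then use Theorem 2.

For (b), take the least $j\ge1$ with $2^{-j}\le\min\{\mu/L^2,10^{-5}\mu^3\}$. This copy satisfies (8). Apply Theorem 11(b) with $\epsilon=\min\{D,\varepsilon\tau\sqrt{\alpha/2}\}$. ∎

## 5. Optimality of the Methods

We now allow a method to know $X,k,\mu,L$ and to perform arbitrary computations. One *oracle call*, at any $x\in\mathbb R^n$ and $\gamma>0$, returns
$$\theta_v(x),\ \nabla\theta_v(x)\ (v=1,\dots,N),\qquad y_\gamma(x),\ V_\gamma(x),\ \nabla V_\gamma(x),$$
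and also $\sigma(x)$ if $x\in X$. This covers our methods and first-order implementations of those in [1].

We first construct a long path in $\mathbb R^k$. Take a Hamiltonian path of the grid $\{0,\dots,\ell-1\}^k$ starting at $0$. Double its coordinates and insert the midpoints of its edges. Let $Q_1,\dots,Q_J$, with $J=2\ell^k-1$, be the closed unit cubes centered at the resulting points. Consecutive cubes share a facet. Cubes whose indices differ by more than two are at distance at least one in the maximum norm. Let $Q_i^+$ be the concentric cube of side $6/5$, and let $W=\bigcup_iQ_i^+$.

Fix a smooth, odd, nondecreasing function $\phi$ with $\phi(t)=1$ for $t\ge1/4$, and put $f(u)=(\phi(u_1),\dots,\phi(u_k))$. This map is monotone, and $\|f\|\ge1$ outside $Q_1$.

**Lemma 14.** *There are constants $c_k,C_k>0$, independent of $\ell$, and a $C^1$ map $g:\mathbb R^k\to\mathbb R^k$ such that $g=f$ outside $W$, $\|g\|\ge c_k$ outside $Q_J$, and $\|g\|,\|Dg\|\le C_k$ everywhere.*

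*Proof.* We first construct a continuous map $g_0$ that equals $f$ outside $\bigcup_iQ_i$ and vanishes only in $Q_J$. For $k=1$, let $g_0=-1$ on $Q_1,\dots,Q_{J-1}$, and interpolate from $-1$ to $1$ on $Q_J$.

Let $k\ge2$. The degree of $f/\|f\|$ is $1$ on $\partial Q_1$ and $0$ on every other $\partial Q_i$. For each $i<J$, change $f$ in the relative interior of the facet $Q_i\cap Q_{i+1}$, without creating a zero, so that the degree on $\partial Q_i$ drops by one. This is done by inserting a sphere map of degree $-1$ in a small disk. The facet has the opposite orientation in $\partial Q_{i+1}$, so the degree there rises by one.

After all these changes the degree on $\partial Q_i$ is zero for $i<J$. By Hopf's theorem, a map of degree zero between spheres of the same dimension is null-homotopic. Hence the boundary map has a zero-free extension to $Q_i$. On $Q_J$ take any continuous extension.

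Up to translation, $f$ has only $3^k$ restrictions to lattice cubes, and there are finitely many directions of entry and exit. We can therefore make the choices so that the restrictions of $g_0$ come from a finite list depending only on $k$. Then $g_0-f$ has a bound and a modulus of continuity independent of $\ell$, and $\|g_0\|\ge2c_k$ outside $Q_J$ for some $c_k>0$. Let $g$ be $f$ plus a mollification of $g_0-f$, with a sufficiently small radius depending only on $k$. ∎

**Theorem 15.** *For each $k\ge1$ there is a constant $L_k$ with the following property. Given $\mu>0$, $L\ge L_k\mu$, $D>0$ and $\beta>\alpha>0$, there is $c>0$ such that, for all sufficiently small $\varepsilon$, every randomized method making at most $c\varepsilon^{-k}$ oracle calls fails on some two-player game satisfying Assumptions 1 and 2: its output $x$ has $V_{\alpha\beta}(x)>\varepsilon^2$ with probability at least $3/4$. The game has $O(\varepsilon^{-2k})$ variables.*

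*Proof.* The idea is to make $g$ visible near $Q_i$ only to a query that already contains a secret vector attached to that part of the path.

*Step 1: the map.* Let $n'=600J^2$, and let $b_1,\dots,b_J\in\mathbb R^{n'}$ be orthonormal. Choose the following $C^1$ functions, with derivative bounds depending only on $k$:

* $\omega_i:\mathbb R^k\to[0,1]$ equals $1$ on $Q_i^+$ and vanishes outside the concentric cube of side $3/2$;
* $\kappa:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$;
* $\pi:\mathbb R^{n'}\to\mathbb R^{n'}$ is radial, satisfies $\|\pi\|\le3$, and is the identity on the ball of radius $2$.

The supports of $\omega_i$ and $\omega_j$ are disjoint if $|i-j|>2$. For $p=(u,z)\in\mathbb R^k\times\mathbb R^{n'}$, put
$$a=\omega_1(u)+\sum_{i=1}^J\omega_i(u)\kappa(\langle\pi(z),b_i\rangle),\qquad\chi=\kappa(2a),\qquad\zeta=\kappa(a).\tag{15}$$
Thus $\zeta>0$ implies $\chi=1$, and $\chi=\zeta=1$ if $u\in Q_1$. With a constant $\Lambda>0$ chosen below, define $G=(G_u,G_z)$ and $\sigma_0$ by
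$$\begin{aligned}G_u&=(1+\Lambda(1-\chi))f(u)+\zeta\,(g(u)-f(u)),\\ G_z&=z-\chi\sum_{i=1}^J\omega_i(u)b_i,\\ \sigma_0&=u+\chi f(u).\end{aligned}\tag{16}$$
At most three terms of each sum are active at any point. So $G$ and $\sigma_0$ are $C^1$ and globally Lipschitz, with constants depending only on $k$ and $\Lambda$.

*Step 2: strong monotonicity up to $\sigma_0$.* Take two points $p,p'$, labeled so that $\chi\le\chi'$. Write $\Delta$ for the value at $p$ minus the value at $p'$, and put
$$w=\Delta(\chi f)=(\Delta\chi)f(u)+\chi'\Delta f.$$
If $\Delta\chi\ne0$, then $\chi<1$, so $u\notin Q_1$ and $\|f(u)\|\ge1$. In all cases, therefore, $|\Delta\chi|\le\|w\|+C\|\Delta u\|$. In this step the constants depend only on $k$, and not on $\Lambda$. Since $f$ is monotone,
$$\langle\Delta G_u,\Delta u\rangle\ge-\Lambda\langle w,\Delta u\rangle-C(\|\Delta u\|+\|\Delta z\|)\|\Delta u\|.$$
Also,
$$\langle\Delta G_z,\Delta z\rangle\ge\|\Delta z\|^2-C(\|w\|+\|\Delta u\|)\|\Delta z\|.$$
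Adding and using Young's inequality, we get
$$\langle\Delta G,\Delta p\rangle\ge-\Lambda\langle w,\Delta u\rangle+\tfrac12\|\Delta z\|^2-C_1(\|w\|^2+\|\Delta u\|^2).$$
Since $\Delta\sigma_0=\Delta u+w$, we have $-2\langle w,\Delta u\rangle=\|w\|^2+\|\Delta u\|^2-\|\Delta\sigma_0\|^2$. The choice $\Lambda=2C_1+1$ gives
$$\langle\Delta G,\Delta p\rangle\ge\tfrac12\|\Delta p\|^2-\tfrac\Lambda2\|\Delta\sigma_0\|^2.\tag{17}$$

*Step 3: approximate solutions involve $b_J$.* Let $Z=[-2\ell,2\ell]^k\times\{z:\|z\|\le2\}$ and $c_0=\frac12\min\{c_k,1\}$. Suppose that $p=(u,z)\in Z$ satisfies
$$\langle G(p),p-p'\rangle\le c_0\|p-p'\|\qquad\text{for all }p'\in Z.\tag{18}$$
We show that $\langle z,b_J\rangle\ge1/2$.

The point $(u,z-G_z)$ belongs to $Z$, so $\|G_z\|\le c_0$. The direction $(-G_u,0)$ is also feasible at $p$. Indeed, $W$ lies in the interior of the box, and outside $W$ the vector $G_u$ is a positive multiple of $f(u)$. Thus $\|G_u\|\le c_0$.

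If $u\notin W$ or $\zeta=0$, then $u\notin Q_1$ and $\|G_u\|\ge\|f(u)\|\ge1$, a contradiction. So $u\in W$, $\zeta>0$ and $\chi=1$. For every $i$ with $u\in Q_i^+$, we then have
$$\langle z,b_i\rangle=1+\langle G_z,b_i\rangle\ge1/2.$$
It follows that $a\ge1$, $\zeta=1$ and $G_u=g(u)$. Lemma 14 forces $u\in Q_J$, which proves the claim.

*Step 4: the game.* Put $\varrho=D/(12\sqrt k\,\ell)$ and
$$X=\{(\varrho p,\varrho p):p\in Z\},$$
$$\theta_1(x)=2\mu\varrho\langle G(x^2/\varrho),x^1\rangle,\qquad\theta_2(x)=2\mu\varrho\langle G(x^1/\varrho),x^2\rangle.$$
Assumption 1 holds, and $X$ does not depend on the $b_i$. By (17), inequality (2) holds with $\sigma(x)=\varrho\sqrt{2\mu\Lambda}\,\sigma_0(x^1/\varrho)$. For a suitable $L_k\ge1$, the Lipschitz bounds of Assumption 2 hold on all of $\mathbb R^n$.

Each cost is linear in the player's own variable. Hence
$$\Psi(x,y)=\langle F(x),x-y\rangle,\qquad y_\gamma(x)=P_X(x-F(x)/\gamma).$$
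Define a *local query* to return $G$, $DG$ and $\sigma_0$ at one point. Every oracle call can then be answered with two local queries.

Suppose that $V_{\alpha\beta}(x)\le\varepsilon^2$, and write $y=y_\beta(x)=(\varrho p,\varrho p)$. The projection inequality and (3) give
$$\langle F(y),y-y'\rangle\le(\beta+L)\sqrt{\frac2{\beta-\alpha}}\ \varepsilon\,\|y-y'\|\qquad(y'\in X).$$
Thus $p$ satisfies (18) with $C_2\ell\varepsilon$ in place of $c_0$, where $C_2$ is independent of $\ell$ and $\varepsilon$. Choose $\ell=\lfloor c_0/(C_2\varepsilon)\rfloor$. By Step 3, a successful run with $q$ oracle calls can be extended to a sequence of at most $2q+3$ local queries whose last point is $p$ and satisfies $\langle\pi(z),b_J\rangle\ge1/2$.

*Step 5: each local query reveals at most two new vectors.* Let $j\ge1$, and suppose that $\langle\pi(z),b_i\rangle<1/4$ for all $i>j$. Near $(u,z)$, the sum in (15) can then be truncated at $j$. Where the truncated function $a$ is positive, some $\omega_i$ with $i\le j$ is positive. So the sum in (16) can be truncated at $j+2$. The answer to the local query therefore depends only on the $b_i$ with $i\le j+2$.

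Choose $(b_1,\dots,b_J)$ uniformly among orthonormal systems, and let $q\le J/8$ and $J>10$. Then $2t-1<J$ for all $t\le2q+3$. Simulate the extended method, answering local query $t$ with the truncated formulas for $j=2t-1$. Use any fixed convention if these answers are inconsistent.

In this simulation, query $t$ depends only on the random seed and on $b_1,\dots,b_{2t-1}$. Conditionally on these, each later $b_i$ is a uniform unit vector in a space of dimension at least $n'-J$. By Markov's inequality for the second moment,
$$\Pr\big[\langle\pi(z_t),b_i\rangle\ge1/4\big]\le\frac{144}{n'-J}\qquad(i>2t-1).$$
There are at most $J^2$ such pairs $(t,i)$. With probability at least $3/4$, none of these events occurs. In that case the simulation coincides with the true run, by induction on $t$, and every query has $\langle\pi(z_t),b_J\rangle<1/4$. By Step 4 the method fails.

Averaging gives a fixed system $(b_i)$ on which the method fails with probability at least $3/4$. Since $J=2\ell^k-1=\Theta(\varepsilon^{-k})$, the theorem follows. ∎
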